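# Deciding Re-rooting in Inductive Separation Logic with Cost Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive predicate of Separation Logic describes a data structure from one entry point. Iosif, Rogalewicz and Vojnar compare descriptions with different entry points by rotating a spanning tree. We ask whether a description from another entry point exists at all. Given a predicate in the standard fragment of progressing, connected and established (PCE) definitions, and one of its parameters, is there an equivalent PCE predicate rooted at that parameter? The answer can be negative even when all heaps are strongly connected. We prove that this *re-rooting problem* is 2EXPTIME-complete, and decidable in polynomial time when the size of each rule is bounded by a constant. If re-rooting is possible, triply exponentially many parameters suffice, and some predicates need that many. The algorithm applies to every established predicate. It decides whether the predicate entails some PCE predicate with a given root and, if the predicate is MSO-definable, whether it is equivalent to one.

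## 1 Introduction

Separation Logic (SL) specifies linked data structures by inductive definitions. The standard fragment with decidable entailment consists of the *progressing, connected and established* (PCE) definitions [13]. A PCE predicate unfolds along the pointers of the heap, starting from its first parameter. A specification is therefore tied to an entry point, whereas a program may enter the same structure elsewhere.

Iosif, Rogalewicz and Vojnar [14] deal with this mismatch by *rotation*. If all pointers are local to a spanning tree, then any two spanning trees of the heap differ only in the choice of the root. Their examples include doubly-linked lists defined from either end, and trees with parent pointers defined from the root or from a leaf. In each case both definitions are supplied by the user.

We ask when the second definition exists. It may have to follow different pointers, as in a circular list. It may also fail to exist. Take the trees with linked leaves of [14], and let the last leaf point to the root. Every cell is reachable from the first leaf, yet no PCE definition starts there (Example 1).

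We prove the following.

- Re-rooting a PCE predicate is possible exactly when its models have spanning trees of bounded *width* from the new root (Theorem 1).
- This condition is decidable for all established predicates, in polynomial time if the rule size is bounded (Theorem 2).
- The re-rooting problem is 2EXPTIME-complete (Theorem 3).
- The number of parameters needed after re-rooting is triply exponential in the worst case (Theorem 4).

The lower bounds come from a structure that offers two passages. A spanning tree of small width can use either one, but using both makes it wide. Finding a way from the new root to the old one then amounts to finding a path that avoids forbidden pairs of arcs.

*Related work.* PCE predicates are definable in monadic second-order logic (MSO) [13], and their entailment problem is 2EXPTIME-complete [11, 15]. Membership in the fragment was studied by Bozec, Peltier, Petitjean and Sighireanu [4]. They show that it is undecidable whether an arbitrary definition has a PCE equivalent, and they give decidable necessary conditions and a translation that need not terminate. For a prescribed root, we obtain a complete decision procedure, with tight complexity, on the established MSO-definable predicates. We know of no earlier treatment of re-rooting as a decision problem.

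Theorem 1 is a directed analogue, for heaps, of a theorem of Chimes, Iosif and Zuleger [7] on tree-verifiable graph grammars and embeddable tree-width. In undirected graphs, tree decompositions indexed by a spanning tree can have unbounded width at tree-width two [1], but not at bounded path-width [3]. These results do not decide whether the width is bounded on a given language.

Given Theorem 1, decidability alone also follows from cost monadic logic over finite trees [10], without an elementary bound. Our upper bound adapts two known techniques, which we prove in the form we need: the boundedness games of Colcombet and Löding [9] and Bojańczyk [2], and the determinization argument of Colcombet and Fijalkow [8]. The lower bounds use the forbidden-pair encoding of satisfiability [12] and a Turing machine encoding in the style of [17].

## 2 Definitions

### 2.1 States and Spanning Trees

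A *state* is a pair $S=\langle s,h\rangle$. The store $s$ maps variables to locations, with $s(\mathbf{nil})=\mathit{null}$. The heap $h$ maps finitely many non-null locations, the *cells*, to nonempty tuples of locations. The *cell graph* has an arc $u\to v$ whenever $u,v$ are cells and $v$ occurs in $h(u)$.

A *spanning tree* of $S$ is a rooted tree on all its cells in which every parent has an arc to each of its children. We write $T_v$ for the set of descendants of $v$ in $T$, including $v$.

**Definition 1.** An arc *crosses* a set $X$ of cells if exactly one of its ends is in $X$. Let $\partial X$ be the set of heads of the arcs crossing $X$. The *width* of a spanning tree $T$ is $\max_v|\partial T_v|$.

### 2.2 Inductive Definitions

An inductive system $\mathcal P$ is a finite set of rules
$$P(x_1,\dots,x_n)\equiv\exists\mathbf z.\ \Sigma*P_1(\mathbf y_1)*\dots*P_m(\mathbf y_m)\wedge\Pi .$$
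Here $\Sigma$ is a possibly empty separating conjunction of atoms $u\mapsto(\mathbf v)$, and $\Pi$ is a conjunction of equalities and disequalities. The size of a rule counts the symbols on both sides, and $|\mathcal P|$ is the total size.

An *unfolding tree* is a finite tree of rule instances, with one child for each predicate atom and separate variables at each node. A state is a model of $P(\mathbf x)$ if some unfolding tree of $P$ has a valuation that agrees with $s$ at the root, respects parameter passing and every $\Pi$, and makes $h$ the disjoint union of the points-to atoms.

Two variables of an unfolding tree are *linked* if a chain of equalities and parameter passings joins them. A variable is *allocated* if it is the left side of a points-to atom. A system is *established* if, in each satisfiable unfolding tree, each existential variable is linked to an allocated one. It is *PCE* if, moreover, every rule has exactly one points-to atom, this atom allocates $x_1$, and its right side contains the first argument of every predicate atom of the rule.

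**Definition 2.** Let $y$ be one of the parameters $\mathbf x$. The predicate $P(\mathbf x)$ is *covered from $y$* if it entails $Q(y,\mathbf x)$ for some predicate $Q$ of some PCE system. It is *definable from $y$* if it is equivalent to such an atom. The *re-rooting problem* asks whether a given PCE predicate is definable from a given parameter.

Let $W(P,y)$ be the supremum, over the models of $P(\mathbf x)$, of the least width of a spanning tree rooted at $s(y)$. A model with no such tree contributes $\infty$.

**Example 1.** Trees with linked leaves are defined by
$$\begin{aligned}\mathtt{TLL}(r,ll,lr)\equiv{}& r\mapsto(\mathbf{nil},\mathbf{nil},lr)\wedge r=ll\\ \mid{}&\exists u,v,z.\ r\mapsto(u,v,\mathbf{nil})*\mathtt{TLL}(u,ll,z)*\mathtt{TLL}(v,z,lr).\end{aligned}$$
Let $P(x,y)$ be $\mathtt{TLL}(x,y,x)$. A spanning tree $T$ rooted at $y$ must pass through all leaves before it reaches $x$. In a model with more than one cell, $T_x$ is thus the set of inner nodes, and $\partial T_x$ contains every leaf. Hence $W(P,y)=\infty$.

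**Lemma 1.** Consider a model of an established predicate $P(\mathbf x)$, with its unfolding tree and valuation. Let $\ell$ be the value of some variable of the tree, different from null and from the values of $\mathbf x$. Then $\ell$ is a cell. If $\ell$ occurs both inside and outside the subtree at a node $d$, then it is the value of a formal parameter at $d$.

*Proof.* Every variable with value $\ell$ is linked to an existential variable, hence to an allocated one. Only one points-to atom allocates $\ell$, so all these variables are linked to each other. A chain leaving the subtree passes through a formal parameter at $d$. ∎

### 2.3 Tree Automata

Our tree automata (TA) are nondeterministic and top-down, and they read finite ranked trees. In a *cost TA*, each transition also sends a *priority* from $\{0,\dots,c\}$ to each child.

The *cost* of a sequence of priorities is the largest number of occurrences of one odd priority $p$ in a factor containing no priority above $p$. The cost of a run is the maximum cost of its branches.

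## 3 Width and Definability

We view states as finite relational structures, with the selectors as relations and $\mathbf x,\mathbf{nil}$ as constants. The models of a PCE predicate are effectively MSO-definable [13].

**Theorem 1.** Let $P(\mathbf x)$ be an established predicate with $n$ parameters, one of which is $y$.

1. If $P$ is covered from $y$ by a system of arity at most $k$, then $W(P,y)\le k+n$.
2. If $W(P,y)\le N$, then $P$ is covered from $y$ by a system of arity at most $N+n+1$.
3. If in addition $P$ is MSO-definable, then it is definable from $y$ by a system of that arity. This system is computable from $\mathcal P$, $N$ and the MSO formula.

In particular, a PCE predicate can be re-rooted at $y$ if and only if $W(P,y)<\infty$.

*Proof.* (1) In a model of a PCE atom $Q(y,\mathbf x)$, the nodes of the unfolding tree correspond to the cells and form a spanning tree $T$ rooted at $s(y)$. A cell of $\partial T_v$ occurs both inside and outside the subtree at $v$. By Lemma 1 it is the value of a formal parameter at $v$ or of a variable of $\mathbf x$.

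(2) Let $\kappa$ bound the length of the records in $\mathcal P$. Introduce a predicate $U(v,\mathbf x,\mathbf u)$ for each length $|\mathbf u|\le N$ and each choice of *promised* positions of $\mathbf u$. Take all rules
$$U(v,\mathbf x,\mathbf u)\equiv\exists\mathbf z.\ v\mapsto(\mathbf t)*U_1(v_1,\mathbf x,\mathbf u_1)*\dots*U_m(v_m,\mathbf x,\mathbf u_m)\wedge\Pi$$
with $m\le|\mathbf t|\le\kappa$ and $|\mathbf z|\le\kappa N$ such that:

- each $v_i$ occurs in $\mathbf t$;
- each variable of $\mathbf z$, and each promised variable of $\mathbf u$, is some $v_i$ or occurs in a promised position of some $\mathbf u_i$;
- $\Pi$ states, for each $x_j$, either $v=x_j$ or $v\ne x_j$.

The top predicate $Q(v,\mathbf x)$ has the rules for empty $\mathbf u$, each extended in all possible ways by a complete equality type of $\mathbf x,\mathbf{nil}$. By induction on unfolding trees, every promised or existential variable is passed on to an allocated one. So the system is PCE.

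Take a model of $P$ and a spanning tree $T$ from $s(y)$ of width at most $N$. At a cell $v$, let $\mathbf u$ list $\partial T_v\setminus\{v\}$, and promise the members that lie in $T_v$. Let $\mathbf z$ list the cells outside $\partial T_v\cup\{v\}$ that belong to $\partial T_c$ for some child $c$. We check that these choices give rules of the system.

A cell pointed to by $v$ is $v$ itself, or lies in $\partial T_v$ or in some $\partial T_c$. Any other target is null or a value of $\mathbf x$, by Lemma 1. A promised member of $\mathbf u$ lies in some $T_c$ and is pointed to from outside $T_v$, so it lies in $\partial T_c$. A member $z$ of $\mathbf z$ lies in $T_v$, since otherwise it would belong to $\partial T_v$. Say $z\in T_c$. If $z\in\partial T_{c'}$ for a child $c'\neq c$, then $z$ is pointed to from $T_{c'}$. So $z\in\partial T_c$ in every case. Thus each promised or existential cell is a child or is promised to a child, and the state satisfies $Q(y,\mathbf x)$.

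(3) An unfolding tree of $Q(y,\mathbf x)$ has at most one model, up to renaming of locations. Its cells are the nodes, its pointers are found by following parameter passings, and the pure parts fix the values of $\mathbf x$. This description is an MSO interpretation. Hence there is an MSO property of unfolding trees that holds of a satisfiable tree exactly when its model satisfies $P$. A TA recognizing this property is computable [18]. Annotating the predicates with its states gives a PCE system of the same arity that defines $P$. ∎

**Example 2 (cont. of Ex. 1).** Trees whose linked leaves lead back to the root are not even covered from their first leaf.

## 4 From Spanning Trees to Cost Automata

Fix an established system $\mathcal P$ with rules of size at most $\rho$, a predicate $P(\mathbf x)$ and a parameter $y$. We build a cost TA whose runs are the spanning trees of a model, and whose cost is bounded exactly when their width is.

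### 4.1 Tiles

A *tile* is a directed graph with at most $2\rho$ vertices, a marked vertex $y$, one port for the parent, and at most $\rho$ ports for children. A *port* is a tuple of distinct vertices starting with $y$. Unlike in [14], ports may overlap. There are $2^{\mathrm{poly}(\rho)}$ tiles. A tree $t$ of tiles denotes the graph $G(t)$ obtained by identifying matching ports.

**Lemma 2.** In time $|\mathcal P|^{O(1)}2^{\mathrm{poly}(\rho)}$ one can either detect that $s(y)$ is not a cell in some model, or build a TA $\mathcal G$ of size $|\mathcal P|\cdot2^{\mathrm{poly}(\rho)}$ whose trees denote exactly the cell graphs of the models, with $s(y)$ marked.

*Proof.* Pass $\mathbf x$ to every predicate as extra parameters. By Lemma 1, a location now crosses an edge of the unfolding tree only as a parameter or as null.

Annotate each rule with a partition of its variables and $\mathbf{nil}$ that satisfies $\Pi$. Give each class a place of allocation: *here*, *child $i$*, *outside* or *nowhere*. We require the following.

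- The allocated variables lie in distinct classes, and these are exactly the classes marked *here*.
- The class of $\mathbf{nil}$ is marked *nowhere*.
- A class marked *child $i$* is passed to that child.
- A class marked *outside* contains a formal parameter. At the root there is no such class, and the extra parameters equal the original ones.
- Parent and child agree on the partition of the passed parameters and $\mathbf{nil}$, and on whether each such class is allocated in the child's subtree, outside it, or nowhere.

A TA checks these conditions, using a predicate and an annotation of its parameters as a state.

Every model yields a correct annotation. Conversely, glue the classes of a correct annotation along parameter passings. Distinct classes at one node stay distinct. In each glued class, the marks either all say *nowhere* or lead to a unique node marked *here*. Giving distinct values to distinct glued classes therefore yields a model.

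An emptiness test tells whether $y$ can be marked *nowhere*. If it cannot, replace each annotated rule by the tile whose vertices are the classes not marked *nowhere*. ∎

### 4.2 Summaries and Traces

An edge of $t$ divides $t$ into two *sides*, whose graphs share exactly the port $I$ of that edge. The other vertices of a side are *internal*.

Let $T$ be a set of *selected* arcs with no undirected cycle. For a side $Z$, let $T[Z]$ be the undirected forest of the selected arcs in $Z$. Keep only $I$ and the paths of $T[Z]$ between vertices of $I$, and suppress internal vertices of degree two. The result is the *skeleton* of $Z$. It has $O(\rho)$ edges, each standing for a path of $T$. Its leaves lie in $I$, so its edges can be numbered canonically.

**Definition 3.** The *summary* of $Z$ consists of:

1. its skeleton;
2. the vertices of $I$ entered by a selected arc of $Z$;
3. the pairs $(a,b)\in I^2$ such that an arc of $Z$ leads from the $T[Z]$-component of $a$ to $b$;
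4. the pairs $(a,b)\in I^2$ such that an arc of $Z$ leads from the component of $a$ to an internal vertex of the component of $b$.

A side consists of a node and the smaller sides attached to it. Paths enter and leave those only through their ports. So its summary is determined by the tile at that node, the arcs selected there, and the summaries of the smaller sides.

Let $\mathcal A_0$ be the TA that guesses the selected arcs and both summaries at every edge, and checks this dependence. At each node it also checks two conditions. The arcs selected there and the adjacent skeletons must form a forest. Each vertex of the tile other than $y$ must be entered by exactly one selected arc, and $y$ by none.

A bottom-up induction shows that, in any run, the selection is acyclic and the lower summaries are correct. A top-down induction does the same for the upper summaries. Thus the runs of $\mathcal A_0$ on $t$ correspond to the spanning trees of $G(t)$ rooted at $y$. The size of $\mathcal A_0$ is $2^{\mathrm{poly}(\rho)}$.

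Fix such a tree $T$. An arc $e=(u,v)$ of $T$ colours the vertices according to membership in $T_v$. Write $\partial_e=\partial T_v$. Since $T$ is connected, we have:

> $(*)$ If a side $Z$ does not contain $e$, then each of its vertices is joined in $T[Z]$ to a port vertex, and has the colour of that vertex.

Let $g,g'$ be distinct edges of $t$ at a node $d$. Let $Z$ be the side of $g$ not containing $d$, and $Z'\supset Z$ the side of $g'$ containing $d$. A skeleton edge $f$ of $Z$, viewed as a set of arcs, is either contained in one skeleton edge $f'$ of $Z'$ or disjoint from all of them. In the first case we call $(f,f')$ a *link*. The link *counts* if, for $e\in f$, some vertex of $\partial_e$ occurs in $Z'$ but not in $Z$.

This does not depend on the choice of $e\in f$, and it can be read off the transition of $\mathcal A_0$ at $d$. Indeed, the arcs selected at $d$ and the adjacent skeletons form a tree. Deleting $f$ from it gives the two colour classes on the tile. By $(*)$, these fix the colours in all adjacent sides other than $Z$. An arc entering a vertex that does not occur in $Z$ lies at $d$ or in one of those sides. Items 3 and 4 of their summaries therefore decide whether the link counts.

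A *trace* is a sequence of links $(f_0,f_1),(f_1,f_2),\dots$ along a path of $t$. It is *vertical* if the path only ascends or only descends. Let $\mu(T)$ be the largest number of counting links in a vertical trace.

**Lemma 3.** $\mu(T)\le\mathrm{width}(T)\le2\rho\,(\rho+2)^{2\mu(T)+3}$.

*Proof.* An arc $e\in f_0$ belongs to every $f_i$ of a trace. The sides increase along the trace, so its counting links exhibit distinct vertices of $\partial_e$. This proves the first inequality.

For the second, fix an arc $e$ of $T$ at a node $d_0$, and regard $d_0$ as the root of $t$. The *top* of a vertex of $\partial_e$ is the node closest to $d_0$ in which it occurs. Let $t'$ be the union of the paths from $d_0$ to the tops. Call a node of $t'$ *special* if it is $d_0$, a top, or a branching node of $t'$.

Choose a path $d_0,\dots,d_m$ to a leaf of $t'$ with the largest number $L$ of special nodes. Every node has at most $\rho+1$ neighbours, so there are at most $(\rho+2)^L$ special nodes. Hence $|\partial_e|\le2\rho(\rho+2)^L$.

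Let $Z_i$ be the side of the edge $d_id_{i+1}$ that contains $d_0$. A vertex with top $d_m$ does not occur in $Z_i$, so the opposite side contains a crossing arc. By $(*)$, both colours occur on the port. The path of $T$ between two port vertices of different colours contains $e$. Therefore $e$ lies on a skeleton edge $f_i$ of $Z_i$, and the $f_i$ form a trace.

If $0<i<m$ and $d_i$ is special, then some top lies in $Z_i$ but not in $Z_{i-1}$, so the link at $d_i$ counts. The trace thus has at least $L-2$ counting links. With respect to the original root, the path changes direction at most once. Removing the link at that point leaves two vertical traces, so $L-3\le2\mu(T)$. ∎

### 4.3 From Traces to Priorities

Write a branch of a run of $\mathcal A_0$ as a word of pairs (transition, child index). A nondeterministic word automaton $\mathcal B$ with $b=O(\rho)$ states can guess a vertical trace on it. It waits, chooses whether the trace ascends or descends, and then stores the number of the current skeleton edge. An ascending trace is read backwards. The transitions for counting links are *marked*.

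The *score* of a word is the largest number of marked transitions in a run of $\mathcal B$ on one of its prefixes. Then $\mu(T)$ is the largest score of a branch.

By determinization of Büchi automata [16], there is a deterministic automaton $\mathcal D$ with $2^{O(b\log b)}$ states, emitting priorities at most $c=O(b)$, with the following property. On an infinite word, $\mathcal B$ has a run with infinitely many marks if and only if the largest priority emitted infinitely often is odd. The *cost* of a finite word is the cost of the priorities emitted on it.

We use the counter with carries from [2, 9]. For $N\ge2$, put $M=N^{c+1}$ and
$$\delta_p(x)=N^p\big(\lfloor x/N^p\rfloor+(p\bmod2)\big).$$
The *value* of a sequence of priorities from $x$ is obtained by applying these maps in order.

**Lemma 4.** Each $\delta_p$ is monotone and preserves the property $x\ge M$, and $\delta_p(x)>x$ for odd $p$. A sequence of cost less than $N$ has value less than $M$ from $0$. A sequence of value less than $M$ from $0$ has cost less than $M$.

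*Proof.* The first sentence is immediate. If the cost is less than $N$, then for odd $p$ the digit of weight $N^p$ counts the occurrences of $p$ since the last larger priority, and no carry occurs. For the last claim, consider a factor with no priority above the odd priority $p$. Along it, $\lfloor x/N^p\rfloor$ never decreases, and it increases at each $p$. ∎

**Lemma 5.** (1) A word of cost less than $C$, where $C\ge2$, has score at most $b\,|\mathcal D|\,C^{c+1}$. (2) Every set of words of bounded score has bounded cost.

*Proof.* (1) Cut the word after each of the $s$ marks of a run. At least $s/(b|\mathcal D|)$ cuts carry the same pair of states of $\mathcal B$ and $\mathcal D$. These cuts delimit a prefix $u$ and factors $v_1,\dots,v_r$.

Each word $uv_i^\omega$ has a run with infinitely many marks, so the largest priority $p_i$ emitted on $v_i$ is odd. The sequence $p_1\dots p_r$ has cost less than $C$. By Lemma 4 with $N=C$, its value is at least $r$ and less than $C^{c+1}$. Hence $s/(b|\mathcal D|)\le r+1\le C^{c+1}$.

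(2) The *profile* of a word records which pairs of states of $\mathcal B$ it joins by a run, and which by a run with a mark. The profile of a concatenation depends only on the profiles of its parts.

Fix $r\ge2$. A word of sufficiently large cost has a factor with many occurrences of an odd $p$ and no larger priority. Cut after each of these occurrences. By Ramsey's theorem there is a prefix $uv_1\dots v_r$, delimited by such cuts, in which $\mathcal D$ has the same state at all $r+1$ cuts and all products $v_i\dots v_j$ have the same profile. This profile is idempotent.

The largest priority emitted infinitely often on $uv_1^\omega$ is $p$. So some state $q$ of $\mathcal B$ is reached on $uv_1^i$ and has a loop with a mark on $v_1^j$, for some $i,j\ge1$. Since the profiles agree, $q$ is reached on $uv_1$ and has such a loop on each of $v_2,\dots,v_r$. The score is at least $r-1$. ∎

### 4.4 Deciding Boundedness

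**Lemma 6.** Let $\mathcal G$ be a TA and $\mathcal A$ a cost TA with priorities at most $c$, over an alphabet with ranks at most $\rho$. Write $E=2^{\mathrm{poly}(|\mathcal A|,c,\rho)}$. In time $|\mathcal G|^{O(1)}E$ one can decide whether there is a $C$ such that $\mathcal A$ has a run of cost less than $C$ on every tree accepted by $\mathcal G$. If so, one can take $C\le(|\mathcal G|E)^{c+1}$.

*Proof.* Two players, Builder and Checker, play on pairs consisting of a state of $\mathcal G$ and a set $R$ of states of $\mathcal A$. Builder chooses an initial state of $\mathcal G$, and $R$ starts as the set of initial states of $\mathcal A$.

In each round, Builder chooses a transition of $\mathcal G$ from the current state, and loses if there is none. Let $a$ be its letter. If $a$ is a leaf, the play ends, and Checker wins exactly when some state of $R$ has an $a$-transition. Otherwise Builder also chooses a function $\sigma$ assigning a child index to every $a$-transition of $\mathcal A$.

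A triple $(q,p,q')$ is *available for $i$* if $q\in R$ and some $a$-transition $\theta$ from $q$, with $\sigma(\theta)=i$, sends priority $p$ and state $q'$ to child $i$. Checker chooses $i$ and a set of triples available for $i$. Their last components form the next $R$, and $\mathcal G$ moves to its state for child $i$.

A *thread* is a sequence of consecutive chosen triples, starting in the first round. Checker wins an infinite play if, on every infinite thread, the largest priority occurring infinitely often is even.

Let $m$ be the number of states of $\mathcal A$. A Büchi automaton with $O(m(c+1))$ states detects a bad thread. Determinizing it gives a parity game with $|\mathcal G|E$ positions and $O(m(c+1))$ priorities. A parity game with $V$ positions and $d$ priorities can be solved in time $V^{O(1)}2^{O(d\log d)}$ [5]. It remains to show that Checker wins exactly when the cost is bounded.

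For given $N$ and $M=N^{c+1}$, call a run *safe from $x$* if each of its branches has value less than $M$ from $x$.

*Suppose that every tree of $\mathcal G$ has a run of cost less than $N$.* Checker maintains numbers $x(q)<M$, for $q\in R$, with this invariant: on every tree accepted from the current state of $\mathcal G$, some $q\in R$ has a run that is safe from $x(q)$. By Lemma 4 it holds initially with $x=0$. It ensures a win at a leaf.

Given $a$ and $\sigma$, let $x_i(q')$ be the minimum of $\delta_p(x(q))$ over the triples $(q,p,q')$ available for $i$. Let $R_i$ be the set of states with $x_i(q')<M$. We claim that the invariant holds for some pair $(R_i,x_i)$.

Otherwise, choose a counterexample tree $t_i$ for each $i$. The tree $a(t_1,\dots,t_r)$ has a run from some $q\in R$ that is safe from $x(q)$. Let $\theta$ be its first transition and $i=\sigma(\theta)$. By monotonicity, its subrun on $t_i$ starts in a state $q'\in R_i$ and is safe from $x_i(q')$. This is a contradiction.

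Checker chooses such an $i$ and the triples attaining the minima on $R_i$. The value of every finite thread ending in $q$ is then $x(q)<M$. By Lemma 4 the cost of all threads is bounded, so Checker wins.

*Suppose that Checker wins.* Fix a positional winning strategy in the parity game, which has $K\le|\mathcal G|E$ positions. In a play following it, every thread has cost at most $Km$. Otherwise the same position and state of $\mathcal A$ would recur along a part of the thread whose largest priority is odd. Builder could repeat that part forever and win.

Put $N=Km+1$. We show that every tree $t$ of $\mathcal G$ has a run safe from $0$, hence of cost less than $M$. Suppose that $t$ has none. Let $\beta(d,q)\le M$ be the least $x$ such that no run from $q$ on the subtree at $d$ is safe from $x$. At the root, $\beta$ is $0$ on initial states.

For each transition $\theta$ from $q$ at an inner node $d$, some child $d'$ receives a pair $(p,q')$ with
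$$\delta_p(\beta(d,q))\ge\beta(d',q').$$
Otherwise safe runs on the children would combine into a run safe from $\beta(d,q)$. Builder follows an accepting run of $\mathcal G$ on $t$, and lets $\sigma(\theta)$ be the index of such a child. By monotonicity, a thread ending in $q$ at $d$ has value at least $\beta(d,q)$.

The play ends at a leaf $d$, and Checker wins it. So some thread ends in a state $q$ that has a transition at $d$, which means $\beta(d,q)=M$. But this thread has cost less than $N$, hence value less than $M$. This is a contradiction. ∎

**Theorem 2.** Let $\mathcal P$ be an established system with rules of size at most $\rho$. Whether $W(P,y)$ is finite can be decided in time $|\mathcal P|^{O(1)}\,2^{2^{\mathrm{poly}(\rho)}}$. If it is finite, then
$$W(P,y)\le2^{H},\qquad\text{where } H=|\mathcal P|^{\mathrm{poly}(\rho)}\,2^{2^{\mathrm{poly}(\rho)}}.$$
The same algorithm decides whether $P$ is covered from $y$ and, provided that $P$ is MSO-definable, whether it is definable from $y$.

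*Proof.* If $s(y)$ can fail to be a cell, then $W(P,y)=\infty$. Otherwise take $\mathcal G$ from Lemma 2. Let $\mathcal A$ run $\mathcal A_0$, with $\mathcal D$ running along every branch to supply the priorities. Its size is $2^{\mathrm{poly}(\rho)}$, and $c=O(\rho)$.

By Lemmas 3 and 5, $W(P,y)$ is finite exactly when all trees of $\mathcal G$ have runs of $\mathcal A$ of uniformly bounded cost. Lemma 6 decides this and gives the bound $C=\big(|\mathcal P|\,2^{2^{\mathrm{poly}(\rho)}}\big)^{O(\rho)}$. Substituting it into Lemma 5(1), and then into Lemma 3, gives the bound on $W(P,y)$. The last statement follows from Theorem 1. ∎

## 5 Complexity

We now show that both bounds of Theorem 2 are attained, up to the polynomials in the exponents, by PCE predicates.

### 5.1 Networks with Forbidden Pairs

A *branch program* has an alphabet with ranks at most two and a state $\mathbf z$ of $\nu$ bits. For each letter $a$ and each $0\le i\le\mathrm{rank}(a)$, it has a CNF formula $\varphi_{a,i}(\mathbf z,\mathbf z',\mathbf u)$ with nonempty clauses.

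On a tree $\tau$, the program starts at the root with $\mathbf z=0$. At a letter $a$, it chooses $i$ and a satisfying assignment of $\varphi_{a,i}$ that extends the current $\mathbf z$. If $i=0$, it *stops*. Otherwise it moves to child $i$ in state $\mathbf z'$.

We represent its runs in an acyclic network $\mathcal N(\tau)$, whose vertices we call *junctions*. A *corridor* for a list of clauses is a chain of junctions with one step per clause. Each step consists of parallel *routes*, one for each literal of the clause. A node $d$ with letter $a$ contributes a *block* containing:

- a first corridor, starting at a junction $\mathit{in}_d$, for the clauses $z_j\vee\neg z_j$ (at the root, for the clauses $\neg z_j$);
- for each $i$, a corridor continuing the first one, for the clauses of $\varphi_{a,i}$ followed by the clauses $z'_j\vee\neg z'_j$;
- an arc from the end of corridor $i$ to the junction $\mathit{in}$ of child $i$ if $i\ge1$, and to a junction $\mathit{out}_d$ if $i=0$;
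- an arc from $\mathit{out}_d$ to the junction $\mathit{out}$ of the parent, if there is one.

Two routes in one block *clash* if their literals are opposite. In addition, the route of a literal on $z'_j$ in the last $\nu$ clauses of corridor $i$ clashes with the route of opposite sign on $z_j$ in the first corridor of child $i$.

Each route is a path with one arc for each of its clashes, followed by one ordinary arc. The two arcs of a clash form a *forbidden pair*. A path from $\mathit{in}_{\rm root}$ to $\mathit{out}_{\rm root}$ is *legal* if it contains no forbidden pair.

Such a path descends one branch, picks a literal in every clause it meets, and returns through the junctions $\mathit{out}$. It is legal exactly when these choices are consistent within each block and between consecutive blocks. So legal paths describe the stopping runs. Their length is at most the number of blocks visited times a constant that depends on the program.

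We also use a variant *with a tour*. Add junctions $\mathit{pre}_d,\mathit{post}_d$ for each node, join them in the order of a depth-first traversal of $\tau$, and add arcs $\mathit{in}_{\rm root}\to\mathit{pre}_{\rm root}$ and $\mathit{post}_{\rm root}\to\mathit{out}_{\rm root}$. This creates exactly one more legal path, with $2|\tau|+2$ junctions.

For either variant, let
$$\lambda=\sup_\tau\ \min\{\text{number of junctions of }\pi:\ \pi\text{ is legal in }\mathcal N(\tau)\},\qquad\min\emptyset=\infty.$$

### 5.2 Mazes

We define two kinds of heaps by mutual recursion. A *switch* has a *spine* $b_1,\dots,b_m$, two *lanes* $l_1,\dots,l_m$ and $l'_1,\dots,l'_m$, and a nested *maze* at each position:
$$\begin{aligned}
\mathtt{Switch}(b,l,o,l',o')\equiv{}&\exists r,e.\ b\mapsto(l,l',r)*l\mapsto(e,o)*l'\mapsto(e,o')*\mathtt{Maze}(r,e,b)\\
\mid{}&\exists r,e,\hat b,\hat l,\hat l'.\ b\mapsto(l,l',r,\hat b)*l\mapsto(e,\hat l)*l'\mapsto(e,\hat l')\\
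&\quad*\ \mathtt{Maze}(r,e,b)*\mathtt{Switch}(\hat b,\hat l,o,\hat l',o').
\end{aligned}$$

A model of $\mathtt{Maze}(r,e,p)$ has a *root* $r$ and an *entry* $e$. It is either the *base maze* $r\mapsto(e,p)*e\mapsto(r)$, or it is built from some $\mathcal N(\tau)$ as follows.

1. Junctions become cells, and unpaired arcs become pointers.
2. Each forbidden pair $u\to v$, $u'\to v'$ is replaced by a switch, with pointers $u\to l_1$, $l_m\to v$, $u'\to l'_1$ and $l'_m\to v'$. A switch for a pair between two blocks belongs to the upper block.
3. Each block gets a *holder* cell. It points to the junctions of the block, to the first spine cell of each of its switches, and to the holders of its children.
4. The root $r$ is the topmost holder, and $e=\mathit{in}_{\rm root}$. We add pointers $\mathit{out}_{\rm root}\to r$ and $r\to p$.

A block shares $4\nu+3$ cells with its parent: its holder, its junction $\mathit{in}$, the parent's junction $\mathit{out}$, and two cells for each of $2\nu$ switches. The tour adds two more. This interface does not depend on the letters. So one predicate $\mathtt{Block}$, with one rule per letter, generates the non-root blocks, and $\mathtt{Maze}$ has one similar rule per letter for the root block. Each such rule allocates the holder and the junctions, and calls $\mathtt{Switch}$ for each switch and $\mathtt{Block}$ for each child.

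In every rule, replace each points-to atom except the one for the first parameter by a call to a predicate $\mathtt{Cell}(u,\mathbf v)\equiv u\mapsto(\mathbf v)$ of the right arity. Every existential variable is allocated in every unfolding, and the first parameter points to the first argument of each call. So the system is PCE. It has polynomial size and no pure constraints.

Let $P(x,y)$ be $\mathtt{Maze}(x,y,\mathbf{nil})$. Its models are strongly connected: $x$ reaches every cell, and every cell reaches $x$ along the networks, ignoring forbidden pairs. The unfolding tree of a model is a spanning tree $D$ rooted at $x$. By the proof of Theorem 1(1), its width is at most some $k_0$ that depends only on the system.

**Lemma 7.** $\lambda\le W(P,y)\le k_0(2\lambda+5)$.

*Proof. Lower bound.* Let $1\le m\le\lambda$ be an integer. Choose $\tau$ such that every legal path in $\mathcal N(\tau)$ has at least $m$ junctions. Let $M_0$ be the base maze. Build $M_{j+1}$ from $\mathcal N(\tau)$, with all switches of length $m$ and all nested mazes copies of $M_j$. Let $T$ be a spanning tree of $M_m$ rooted at $y$, and let $\pi$ be its path from $y$ to $x$.

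Suppose that a subpath of $\pi$ runs inside a maze, from its entry to its root. Junctions and lane cells point only to junctions, lane cells, entries of nested mazes and the root of their own maze. So either the subpath follows the network, or it enters a nested maze at its entry. In the second case it must leave that maze through its root, and we repeat the argument there. This gives a chain of nested mazes with entries $e^0,\dots,e^j$ and roots $r^0,\dots,r^j$, which ends in one of three ways.

- *The last maze is a base maze.* Then $j=m$. The set $T_{r^m}$ contains every $r^i$ and no $e^i$. Since $r^i$ points to $e^i$, we have $|\partial T_{r^m}|\ge m$.
- *The subpath follows a path of the network that is not legal.* It then traverses both lanes of a switch. Let $v$ be the first cell of the later lane. For every $i$, exactly one of $l_i,l'_i$ lies in $T_v$, so one of the arcs from $b_i$ to these two cells crosses $T_v$. Hence $|\partial T_v|\ge m$.
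- *The subpath follows a legal path.* A holder other than the root is pointed to only by its parent holder. So $T_{r^j}$ contains all holders of the last maze. It contains none of the junctions on the subpath. There are at least $m$ of those, each pointed to by a holder, so $|\partial T_{r^j}|\ge m$.

*Upper bound.* Let $\lambda$ be finite and take any model. We build a spanning tree $T$ from $y$ by *visiting* the outermost maze.

To visit a maze, choose a legal path with at most $\lambda$ junctions, expand its lanes, and extend it to the root. Put this *main path* into $T$. In a base maze, the main path is the arc $e\to r$, and $e$ counts as a junction.

Suppose that the main path uses a lane $l_1,\dots,l_m$ of a switch. It does not use the other lane, which we call $l'_1,\dots,l'_m$. Let $e_i,r_i$ be the entry and root of the $i$-th nested maze. Add the arcs $l_i\to e_i$, $r_i\to b_i$ and $b_i\to l'_i$, and visit the nested maze. Call the resulting path from $l_i$ to $b_i$ the $i$-th *rung*.

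All remaining cells keep their parent in $D$. These are the non-root holders, the unused junctions and the cells within unused switches. Their parents lead, through such cells, to the root of a visited maze. So $T$ is a spanning tree.

The *load* of an arc $f$ of $T$ is the number of edges of $D$ whose ends are separated by deleting $f$ from $T$. Edges of $D$ whose ends are adjacent in $T$ contribute at most $1$ to it. Every other edge of $D$ belongs to a visited maze and has one of two forms.

- It goes from a holder to a junction of the main path, or to the first spine cell of a used switch. A maze has at most $2\lambda$ such edges. The path of $T$ between the ends uses only arcs between holders of this maze, its main path, and possibly the first rung of that switch.
- It is $b_i\to l_i$ or $b_i\to b_{i+1}$ in a used switch. The path of $T$ between the ends is rung $i$ in the first case. In the second, it consists of rung $i$, the arc $l_i\to l_{i+1}$, and rung $i+1$.

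Each rung is used by at most three of these edges. An arc of $T$ lies on at most one rung, and among the main-path and holder arcs of at most one maze. Its load is therefore at most $1+2\lambda+1+3$.

Finally, suppose that an arc $u\to z$ crosses $T_v$. The path of $D$ between $u$ and $z$ contains an edge that crosses $T_v$. If $d$ is the lower end of that edge, then $z\in\partial D_d$. There are at most $2\lambda+5$ such edges, so $|\partial T_v|\le k_0(2\lambda+5)$. ∎

### 5.3 Tight Bounds

Consider an alternating Turing machine with a given input and tape length $L$, written in binary. Assume that it has two moves in each non-halting configuration, and that all its computation paths are finite.

Write a computation tree by placing each configuration on a unary path of $L$ letters, followed by a separator. The separator is a leaf after an accepting configuration and a binary letter after a universal one. After an existential configuration, it is one of two unary letters naming the chosen move.

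A tree encodes an accepting computation tree exactly when no branch contains any of the following *defects*:

- a configuration of the wrong length;
- a wrong letter in the initial configuration;
- a separator that does not match the control state;
- a letter that does not follow from the move and the three corresponding letters of the previous configuration.

A branch program can guess a branch and a defect, and stop once it has confirmed the defect. It needs two counters up to $L$ and a constant number of letters. Its steps are computed by circuits of size polynomial in the input and in $\log L$, hence by CNF formulae of such size with auxiliary variables.

The part of a branch above its first defect spells a prefix of a computation. So there is a bound $K$ such that, on every tree with a defect, some run stops within depth $K$. On a tree with no defect, no run stops.

**Theorem 3.** The re-rooting problem is 2EXPTIME-complete. It is hard already for predicates with two parameters and strongly connected models, defined without equalities or disequalities. For each fixed bound on the size of the rules, it is decidable in polynomial time.

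*Proof.* The upper bounds are Theorem 2, since PCE predicates are MSO-definable.

Every language in 2EXPTIME is accepted by a machine as above with $L$ exponential in the input length [6]. Use the network without a tour. If the machine accepts, some tree has no legal path, so $\lambda=\infty$. If it rejects, every tree has a run that stops within depth $K$, so $\lambda<\infty$. By Lemma 7 and Theorem 1, $P$ is definable from $y$ exactly when the machine rejects. The reduction is polynomial, and 2EXPTIME is closed under complement. ∎

**Theorem 4.** If a predicate of a PCE system $\mathcal P$ can be re-rooted at $y$, then a system of arity $2^{2^{2^{\mathrm{poly}(|\mathcal P|)}}}$ defining it from $y$ is computable. Conversely, for each $m\ge1$ there is a PCE system of size $\mathrm{poly}(m)$ with a predicate $P(x,y)$ that can be re-rooted at $y$, but such that every system defining it from $y$, or merely covering it from $y$, has arity at least $2^{2^{2^m}}$.

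*Proof.* The first statement combines Theorems 1 and 2.

For the second, take a fixed machine that counts in binary through all contents of $2^m$ tape cells, placed between two end markers, and then accepts. Let every step be universal, with two identical moves. Exactly one tree $\tau^*$ has no defect, and it has at least $2^{2^{2^m}}$ nodes.

Use the network with a tour. Every tree other than $\tau^*$ has a legal path of uniformly bounded length, and the only legal path for $\tau^*$ is the tour. Hence $2|\tau^*|+2\le\lambda<\infty$. By Lemma 7 and Theorem 1(3), $P$ is definable from $y$. By Lemma 7 and Theorem 1(1), every system covering it from $y$ has arity at least $\lambda-2\ge2^{2^{2^m}}$. ∎

## 6 Conclusion

Rotation relates the entry points of a local structure. For general PCE predicates, a second entry point is available exactly when the models have spanning trees of bounded width from it. Deciding this is 2EXPTIME-complete, and changing the entry point can cost triply exponentially many parameters. Under a fixed bound on the rule size, the decision takes polynomial time.

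Two matters remain open. We have determined the worst-case arity of the re-rooted system, but not its number of rules, since Theorem 1(3) goes through MSO. Our algorithm also assumes establishment, and we do not know its counterpart for definitions with dangling existential variables.
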